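# When Is Time-Varying Influence Accurate? Leave-One-Out Stability Removes the Exponential from the Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying Influence Measurement (TIM) estimates the leave-one-out (LOO) effect of a training point over any window of an SGD run. Its error bound assumes that the LOO effect stays bounded, yet the bound grows exponentially with training time. We show that when the per-example gradients are non-degenerate, small LOO effects force the linearized dynamics to forget perturbations. No convexity, convergence, or contraction is assumed. We obtain that: 1) the exponential can be replaced by a factor that depends on the horizon only through a logarithm; 2) if the learning rate per example is of order $1/N$ and the LOO effects are $\tilde O(1/N)$, the error is $\tilde O(N^{-2})$ for all $N$ points and all windows of a polynomially long run; 3) boundedness can be checked on the estimates themselves, without retraining. We also show that the new factor is optimal up to logarithms, and that the exponential returns if non-degeneracy is dropped.

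## 1 Introduction

Trajectory-based influence methods estimate the effect of deleting a training point by linearizing SGD along the observed run (Hara et al., 2019). TIM (Anonymous) does this for arbitrary training windows. Its main guarantee, Theorem B.1 of that paper, covers non-convex losses. It assumes that the LOO run stays within distance $M$ of the original run, and it multiplies the one-step linearization error by $e^{M_H\eta t}$. Here $M_H$ bounds the Hessians, $\eta$ is the learning rate, and $t$ is the end of the window. For $M\approx1/N$, this bound exceeds the influence itself once $\eta t$ is of order $\log N$.

The usual remedy is to assume that training contracts. We derive a form of contraction from the boundedness assumption, which raises three difficulties. First, the effects of repeated visits to a point can cancel and hide an unstable direction. Second, although minibatch sampling should make such cancellation unlikely, the propagators depend on the same minibatches. Third, the rare events that hide an instability must be excluded over a very long run.

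We handle these difficulties by pairing a small set of training points and studying an auxiliary run in which the losses of each pair are averaged. Given that run, the identities of the sampled points are independent signs, and anti-concentration applies.

Our contributions are the following.

- **An error bound without exponential growth** (Theorem 4.1). It holds for all points and windows at once, under a non-degeneracy condition on the gradients and a smallness condition on the LOO effects.
- **A certificate from one run.** The same theorem applies if only the *estimated* effects are known to be small.
- **Lower bounds** (Section 5). Without non-degeneracy, the error can be exponential even when all true effects are $O(\log N/N)$. With it, our bound is attained up to logarithms.

## 2 Related Works

Earlier guarantees can be divided into 1) bounds that allow errors to grow during training and 2) bounds that assume a mechanism preventing this growth.

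**Growing bounds.** Hara et al. (2019) introduced the linear recursion. Their bound is uniform in time for strongly convex losses and grows with the horizon for non-convex losses. Xu & Wu (2025) and Anonymous analyze windows by a Grönwall argument, and Wang et al. (2025) study the deletion of a single visit. Deng et al. (2026) identify learning rate and trajectory length as the main factors in linearization error, and validate an error proxy empirically.

**Bounds under structural assumptions.** The closest result is that of Luo et al. (2023), for a variant of the recursion that uses LOO Hessians. For gradient descent, they prove a time-uniform $O(N^{-2})$ error when these Hessians are uniformly positive definite at every iterate. For SGD with batch size $b$, they prove expected error $O(1/(Nb))$ when every step contracts in expectation. Gunn (2026) obtains vanishing error with higher-order sketches, assuming decay of all Taylor coefficients in the data weights. Rubinstein & Hopkins (2025) give sharp bounds at the minimizer of a convex problem.

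**Sources of our ideas.** Contraction is known to imply algorithmic stability (Hardt et al., 2016; Kozachkov et al., 2022). Our main step, Proposition B.1, is a converse. It is in the spirit of Perron's (1930) principle that bounded responses imply stability, and of the Efron & Stein (1981) inequality. Lemma A.1 is a quantitative form of the classical Barbashin–Datko argument (see Popa et al., 2013). Pair swapping is classical symmetrization, and Chen et al. (2019) used auxiliary runs with random signs in a different non-convex problem.

## 3 Preliminaries and Problem Formulation

**Preliminaries.** Fix data $z_1,\dots,z_N$, an initialization $\theta^{[0]}\in\mathbb R^p$, and deterministic learning rates $0<\eta_t\le\eta$. The batches $S_0,\dots,S_{T-1}$ are independent uniform subsets of $\{1,\dots,N\}$ of size $b\le N/2$. Write
$$h=\eta/b,\qquad \xi_{i,t}=\mathbf 1_{i\in S_t},\qquad f_{i,t}=(\eta_t/\eta)\,\ell(z_i;\cdot),\qquad g_{i,t}=\nabla f_{i,t}(\theta^{[t]}).$$
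The original run and the LOO run start at $\theta^{[0]}$ and satisfy
$$\theta^{[t+1]}=\theta^{[t]}-h\sum_{i\in S_t}g_{i,t},\qquad \theta_{-j}^{[t+1]}=\theta_{-j}^{[t]}-h\sum_{i\in S_t\setminus\{j\}}\nabla f_{i,t}(\theta_{-j}^{[t]}).$$

We keep the smoothness assumptions of Anonymous, with their labels, and use a standard step size condition.

- **(A2)** Each $\nabla^2 f_{i,t}$ is $L_H$-Lipschitz.
- **(A5)** $\|\nabla f_{i,t}\|\le G$.
- **(A7)** $\|\nabla^2 f_{i,t}\|\le M_H$.
- **(A3′)** $\eta M_H\le 1/2$.

Our proofs apply to any deterministic functions $f_{i,t}$ with these properties. Matrix norms are operator norms unless marked $F$ for Frobenius.

**Problem Formulation.** The true effect of deleting $z_j$ is $\delta_j(t)=\theta_{-j}^{[t]}-\theta^{[t]}$. Its estimate is defined by $\hat\delta_j(0)=0$ and
$$\hat\delta_j(t+1)=P_t\hat\delta_j(t)+h\xi_{j,t}g_{j,t},\qquad P_t=I-h\sum_{i\in S_t}\nabla^2f_{i,t}(\theta^{[t]}).$$
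The window influence and the TIM estimator are
$$\Delta\theta_{-j}^{[t_1,t_2]}=\delta_j(t_2)-\delta_j(t_1),\qquad \widehat{\Delta\theta}_{-j}^{[t_1,t_2]}=\hat\delta_j(t_2)-\hat\delta_j(t_1).$$
Let $\mathrm{Err}_j^{[t_1,t_2]}$ be the norm of their difference. Theorem B.1 of Anonymous states
$$\mathbb E\,\mathrm{Err}_j^{[t_1,t_2]}\le\frac{L_HM^2/2+\epsilon_HM}{M_H}\left(e^{M_H\eta(t_2+1)}+e^{M_H\eta(t_1+1)}-2\right),\tag{1}$$
where $\epsilon_H$ bounds the effect of deleting $z_j$ on a batch Hessian. Its assumption (A6) is $\|\delta_j(t)\|\le M$, which the proof uses for all $t\le t_2$. Our goal is to remove the exponentials in (1).

## 4 Estimation Error without Exponential Growth

### 4.1 Parameter Influence

Call a family $(d_j)_{j\le N}$ of vectors **$(M,V)$-bounded** if $\max_j\|d_j\|\le M$ and $\sum_j\|d_j\|^2\le V$. Assumption (A6), imposed on every point, gives this with $V=NM^2$.

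Fix $\alpha\in(0,1)$, $\sigma\in(0,G]$, $M>0$, and $V\ge h\sigma^2p/M_H$. The last requirement can always be met by increasing $V$. Define
$$K=\frac{V}{h\sigma^2},\quad \Lambda=\log\frac{7pNT}{\alpha},\quad \nu=\frac1N+hM_H\Lambda,\quad \gamma=\frac G\sigma,\quad \omega=\gamma^2\nu+\frac{M^2}{V}.$$

**Theorem 4.1 (Error Bound for Stable Runs).** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$\gamma^2\Lambda K\left(L_H\sqrt{\omega V}+M_H\omega\right)\le c,\tag{2}$$
*and put $\varepsilon=CK(L_HM+M_H\nu)$. With probability at least $1-\alpha$, the following holds for all $0\le t_1<t_2\le T$. If*

- ***(A6′)*** *for each $t\le t_2$, at least one of $(\delta_j(t))_j$ and $(\hat\delta_j(t))_j$ is $(M,V)$-bounded, and*
- ***(A8)*** *for each $t<t_2$, $\ \frac1N\sum_{i=1}^N g_{i,t}g_{i,t}^\top\succeq\sigma^2I$,*

*then both families are $(2M,4V)$-bounded for all $t\le t_2$, and*
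$$\max_j\mathrm{Err}_j^{[t_1,t_2]}\le\varepsilon M,\qquad \sum_j\big(\mathrm{Err}_j^{[t_1,t_2]}\big)^2\le\varepsilon^2V.\tag{3}$$

The proof is in Appendices A and B. The first bound in (3) equals $CK(L_HM^2+M_H\nu M)$. Compared with (1), $K$ replaces the exponentials divided by $M_H$, and $M_H\nu$ replaces $\epsilon_H$. The horizon enters only through $\Lambda$.

Both (A6′) and (A8) concern only the realized run. They can be verified from that run alone by checking the estimates $\hat\delta_j$ and the gradients.

**Corollary 4.2 (Rate).** *Treat $p,L_H,M_H,G,\sigma$ as constants and let $\eta/b=\Theta(1/N)$. There is $c'>0$ such that the following holds for $M=\kappa/N$ with $1\le\kappa\le c'(N/\Lambda^2)^{1/3}$. With probability at least $1-\alpha$, as long as (A8) holds and either all true effects or all estimated effects are at most $M$, every point and window satisfies*
$$\mathrm{Err}_j^{[t_1,t_2]}=O\!\left(\frac{\kappa^3(\kappa+\Lambda)}{N^2}\right).$$

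For polylogarithmic $\kappa$ and polynomial $T/\alpha$, the error is $\tilde O(N^{-2})$. It is $o(M)$ whenever $\kappa,\Lambda\le N^a$ with $a<1/5$, which permits $\exp(N^{\Omega(1)})$ steps.

Larger learning rates are also covered. If $h\ge1/N$ and $M,V=\Theta(h\Lambda)$, then (2) asks only that $h\Lambda^3$ be small, and the error is $O(h^2\Lambda^3)$.

Table 1: Guarantees for linear influence recursions under SGD.

| Result | Main condition beyond smoothness | Error bound |
|---|---|---|
| Anonymous, Theorem B.1 | True effect at most $M$ | $O\big((M^2+\epsilon_HM)e^{M_H\eta t_2}\big)$ in expectation |
| Luo et al. (2023), Theorem 3 | Expected contraction at every step | $O(1/(Nb))$ in expectation |
| Corollary 4.2 | True or estimated effects $\tilde O(1/N)$, (A8), $\eta/b=\Theta(1/N)$ | $\tilde O(N^{-2})$ for all points and windows, with high probability |

### 4.2 Functional Responses and Expected Error

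TIM estimates the influence on a response $\psi$, such as the test loss, using the query $q(t)=\nabla\psi(\theta^{[t]})$.

**Corollary 4.3 (Query Vectors).** *Let $\|\nabla\psi\|\le G_\psi$ and $\|\nabla^2\psi\|\le M_\psi$. On the event of Theorem 4.1, under (A6′) and (A8), the estimate $\langle q(t_2),\hat\delta_j(t_2)\rangle-\langle q(t_1),\hat\delta_j(t_1)\rangle$ differs from*
$$\big[\psi(\theta_{-j}^{[t_2]})-\psi(\theta^{[t_2]})\big]-\big[\psi(\theta_{-j}^{[t_1]})-\psi(\theta^{[t_1]})\big]$$
*by at most $2G_\psi\varepsilon M+4M_\psi M^2$.*

**Corollary 4.4 (Expectation).** *Take $\alpha=e^{-M_H\eta T}/N$ and assume (2). Let $\mathcal H$ be the event that (A8) holds and the true effects are $(M,V)$-bounded up to $t_2$. Then $\mathbb E[\mathrm{Err}_j^{[t_1,t_2]}\mathbf 1_{\mathcal H}]\le2\varepsilon M$.*

Here $\Lambda=M_H\eta T+\log(7pN^2T)$, so this bound is linear in $\eta T$ where (1) is exponential. The corollaries are proved in Appendix C.

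## 5 Sharpness

### 5.1 Degenerate Gradients

**Proposition 5.1.** *For all large $N$ there is a problem with $p=2$, $b=1$, $\eta_t=1/N$, and absolute constants $G,M_H,L_H$, such that for every $T$ and $\alpha$:*

1. *With probability at least $1-\alpha$, $\|\delta_j(t)\|\le\Lambda/N$ for all $j$ and all $t\le T$.*
2. *On every run, the first sampled point $j$ has $\mathrm{Err}_j^{[0,t]}\ge e^{\eta t/2}/(200N^2)-1$ for $1\le t\le T$.*

Take $T=N^2$, $\alpha=1/N$, $M=\Lambda/N$, $V=NM^2$, and any fixed $\sigma\le G$. For large $N$, every hypothesis of Theorem 4.1 except (A8) then holds with high probability, while the error reaches $e^{\Omega(N)}$. Any subexponential bound therefore needs an assumption beyond smoothness and (A6).

### 5.2 Optimality of the Factor $K$

**Proposition 5.2.** *Let $N$ be large and even, $1\le k\le N^{1/5}$, $T=N$, and $\alpha=1/10$. There is a problem with $p=b=\sigma=1$, $\eta_t=k/N$, and absolute constants $G,M_H,L_H$, for which $M=4k\Lambda/N$ and $V=NM^2$ satisfy (2), with $K=16k\Lambda^2$. With probability at least $1/3$, (A6′) and (A8) hold up to $T$ and*
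$$\max_j\mathrm{Err}_j^{[0,T]}=\Omega(k^3/N^2)=\Omega(\varepsilon M/\Lambda^4).$$

Both propositions are proved in Appendix D.

## 6 Conclusion

With non-degenerate gradients, small LOO effects imply that TIM is accurate over very long runs, and small estimates certify their own accuracy. The result has limits. Assumption (A8) forces $p\le\min\{N,\gamma^2\}$, so it excludes overparameterized models. The proof uses independent batches and does not cover random reshuffling. We have not optimized the absolute constants, and we do not claim that (2) is the weakest possible smallness condition.

## References

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 2002.

Anonymous. How data influence changes in training? Time-varying influence measurement. Manuscript under review.

Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Mathematical Programming*, 2019.

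J. Deng, P. Hu, S. Jin, H. Lu, J. T. Wang, S. Zhang, and J. W. Ma. How faithful is trajectory-based data attribution? Error sources, remedies, and practical guidelines. arXiv:2605.18814, 2026.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.

S. Hara, A. Nitanda, and T. Maehara. Data cleansing for models trained with SGD. *NeurIPS*, 2019.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

L. Kozachkov, P. M. Wensing, and J.-J. Slotine. Generalization in supervised learning through Riemannian contraction. arXiv:2201.06656, 2022.

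Y. Luo, Z. Ren, and R. F. Barber. Iterative approximate cross-validation. arXiv:2303.02732, 2023.

O. Perron. Die Stabilitätsfrage bei Differentialgleichungen. *Mathematische Zeitschrift*, 1930.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

I.-L. Popa, T. Ceauşu, and M. Megan. On exponential stability for linear discrete-time systems in Banach spaces. arXiv:1305.2036, 2013.

I. Rubinstein and S. B. Hopkins. On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572, 2025.

J. T. Wang, D. Song, J. Zou, P. Mittal, and R. Jia. Capturing the temporal dependence of training data influence. *ICLR*, 2025.

J. Xu and Z. Wu. Dynamic influence tracker: Measuring time-varying sample influence during training. arXiv:2502.10793, 2025.

## A Propagator Sums and Concentration

For $s\le t$, let $\Phi(t,s)=P_{t-1}\cdots P_s$, with $\Phi(t,t)=I$. Define
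$$\phi_{t,s}=\|\Phi(t,s+1)\|_F\quad(s<t),\qquad W_t=\eta\sum_{s<t}\phi_{t,s}^2.$$
By (A3′), the singular values of $P_s$ lie in $[e^{-2\eta M_H},e^{2\eta M_H}]$ and $\|P_s\|\le3/2$. Since $K\ge p/M_H$,
$$W_{t+1}\le\tfrac94W_t+\eta p\le\tfrac94W_t+\tfrac12K.\tag{4}$$
Since $KM_H\ge1$, condition (2) also gives $\gamma^2\Lambda\omega\le c$.

### A.1 Deterministic Bounds

**Lemma A.1.** *If $W_s\le U$ for all $s\le t$, then $\eta\sum_{s<t}\phi_{t,s}\le2U$.*

*Proof.* Let $R_s=\eta\sum_{r<s}\phi_{t,r}^2$. Factoring $\Phi(t,r+1)=\Phi(t,s+1)\Phi(s+1,r+1)$ for $r\le s$ gives $R_{s+1}\le\phi_{t,s}^2W_{s+1}\le U\phi_{t,s}^2$. Hence
$$\eta\phi_{t,s}=\frac{R_{s+1}-R_s}{\phi_{t,s}}\le\sqrt U\,\frac{R_{s+1}-R_s}{\sqrt{R_{s+1}}}\le2\sqrt U\big(\sqrt{R_{s+1}}-\sqrt{R_s}\big).$$
Sum over $s$ and use $R_t=W_t\le U$. ∎

Let $n=\lceil1/(\eta M_H)\rceil$, so that $1\le n\eta M_H\le3/2$. A nonnegative sequence $(a_s)_{s<T}$ has **rate** $\lambda$ if its sum over every interval of at most $n$ steps is at most $n\eta\lambda$.

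**Lemma A.2.** *Let $(a_s)$ have rate $\lambda$. Suppose $U\ge p/M_H$ and $W_s\le U$ for all $s\le t$. Then, with $C_1=4e^{12}$,*
$$\sum_{s<t}a_s\phi_{t,s}^k\le C_1\lambda U\qquad(k=1,2).$$

*Proof.* The singular value bounds give $\phi_{t,s}\le e^{2\eta M_H|s-s'|}\phi_{t,s'}$.

If $t\ge n$, partition $[0,t)$ into intervals with lengths in $[n,2n)$. On each such interval $\mathcal I$,
$$\sum_{s\in\mathcal I}a_s\phi_{t,s}^k\le2n\eta\lambda\max_{s\in\mathcal I}\phi_{t,s}^k\le2e^{12}\lambda\,\eta\sum_{s\in\mathcal I}\phi_{t,s}^k.$$
Sum over the intervals, using Lemma A.1 when $k=1$.

If $t<n$, then $\phi_{t,s}\le e^3\sqrt p$. The sum is then at most $n\eta\lambda e^6p\le\frac32e^6\lambda U$. ∎

### A.2 Sampling Bounds

We use four standard results.

- **Sampling comparison** (Hoeffding, 1963; Gross & Nesme, 2010). A convex function of the sum of a sample drawn without replacement from a finite family of vectors has expectation at most its expectation under sampling with replacement.
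- **Golden–Thompson.** For symmetric $X,Y$, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.
- **Random signs** (Pinelis, 1994). For independent uniform signs $w_i$ and fixed vectors $x_i$, $\Pr(\|\sum w_ix_i\|^2>2\Lambda\sum\|x_i\|^2)\le2e^{-\Lambda}$.
- **Paley–Zygmund.** For $X\ge0$ with $0<\mathbb EX^2<\infty$, $\Pr(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$.

Let $y_1,\dots,y_N\in[0,Y]$ have average at most $\bar y$, and let $S$ be a uniform subset of size $d$. The sampling comparison and the bound $e^x\le1+2x$ on $[0,1]$ give
$$\mathbb E\exp\Big(\sum_{i\in S}y_i/Y\Big)\le\exp(2d\bar y/Y).\tag{5}$$

**Lemma A.3.** *Let $y_{i,s}\in[0,Y]$ be determined by $S_0,\dots,S_{s-1}$, with $\frac1N\sum_iy_{i,s}\le\bar y$. With probability at least $1-Te^{-\Lambda}$, the sequence $h\sum_{i\in S_s}y_{i,s}$ has rate $2\bar y+hM_H\Lambda Y$.*

*Proof.* Apply (5) conditionally at each step of an interval of at most $n$ steps. By Markov's inequality, $\sum_s\sum_{i\in S_s}y_{i,s}\le2nb\bar y+Y\Lambda$ except with probability $e^{-\Lambda}$. Take a union bound over the at most $T$ maximal intervals, and use $n\eta M_H\ge1$. ∎

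Let $n_0=\lceil4\gamma^2\Lambda/b\rceil$ and define three events.

- $\mathcal E_1$: for every $j$, the sequence $h\xi_{j,s}$ has rate $2\nu$.
- $\mathcal E_2$: the sequence $h\sum_{j\in S_s}\|\delta_j(s)\|^2\,\mathbf 1\{\sum_i\|\delta_i(s)\|^2\le4V\}$ has rate $8\nu V$.
- $\mathcal E_3$: on every interval $\mathcal I$ of $n_0$ steps throughout which the inequality in (A8) holds, $\sum_{s\in\mathcal I}\sum_{i\in S_s}g_{i,s}g_{i,s}^\top\succeq\frac14n_0b\sigma^2I$.

**Lemma A.4.** *These events fail with probabilities at most $NTe^{-\Lambda}$, $Te^{-\Lambda}$, and $pTe^{-\Lambda}$, respectively.*

*Proof.* The first two claims follow from Lemma A.3, with $(Y,\bar y)=(1,1/N)$ and $(4V,4V/N)$.

For the third we follow Ahlswede & Winter (2002). Put $Y_{i,s}=g_{i,s}g_{i,s}^\top/G^2$ if (A8) holds at step $s$, and $Y_{i,s}=I$ otherwise. Then $0\preceq Y_{i,s}\preceq I$, so $e^{-Y_{i,s}}\preceq I-Y_{i,s}/2$ and
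$$\frac1N\sum_ie^{-Y_{i,s}}\preceq e^{-1/(2\gamma^2)}I.$$
The trace exponential is convex. Conditionally on the past, we may therefore replace each batch by $b$ independent draws and apply Golden–Thompson to each draw. This yields
$$\mathbb E\operatorname{tr}\exp\Big(-\sum_{s\in\mathcal I}\sum_{i\in S_s}Y_{i,s}\Big)\le p\,e^{-n_0b/(2\gamma^2)}.$$
The smallest eigenvalue of the double sum is thus below $n_0b/(4\gamma^2)$ with probability at most $pe^{-n_0b/(4\gamma^2)}\le pe^{-\Lambda}$. Take a union bound over $\mathcal I$. ∎

**Lemma A.5.** *Let $c\le1/32$. On $\mathcal E_3$, if (A8) holds on $[0,t)$ and $W_t>K$, then*
$$h^2\sum_{s<t}\sum_{i\in S_s}\|\Phi(t,s+1)g_{i,s}\|^2\ge\frac{h\sigma^2W_t}{50}.$$

*Proof.* We have $(n_0-1)\eta M_H\le4\omega\le4c/\gamma$. So a product of at most $n_0-1$ propagators is within $e^{4c/\gamma}-1\le1/(4\gamma)$ of $I$. If $t<n_0$, this gives $W_t\le\frac{25}{16}\cdot4\omega p/M_H\le K$. Hence $t\ge n_0$.

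Let $\mathcal I\subseteq[0,t)$ consist of $n_0$ consecutive steps ending at $u$. For $s\in\mathcal I$, write $\Phi(t,s+1)=\Phi(t,u+1)\Phi(u+1,s+1)$. By $\mathcal E_3$ and the triangle inequality,
$$\Big(\sum_{s\in\mathcal I}\sum_{i\in S_s}\|\Phi(t,s+1)g_{i,s}\|^2\Big)^{1/2}\ge\sqrt{n_0b}\,\phi_{t,u}\Big(\frac\sigma2-\frac G{4\gamma}\Big)=\frac\sigma4\sqrt{n_0b}\,\phi_{t,u}.$$
Also $\phi_{t,s}\le\frac54\phi_{t,u}$, so the double sum is at least $\frac{b\sigma^2}{25}\sum_{s\in\mathcal I}\phi_{t,s}^2$. Cover $[0,t)$ by such intervals, using each step at most twice, and note that $h^2b=h\eta$. ∎

## B Estimation Error Analysis without Contraction Assumptions

Fix the absolute constants
$$A=10^7,\qquad B=12\cdot19200\,C_1,\qquad D=25\sqrt{C_1A}.$$
The symbol $\lesssim$ hides absolute constants that do not depend on $c$, which is chosen last.

### B.1 Bounded Estimates Force Bounded Propagators

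Let $\mathcal B$ be the event that $\mathcal E_1$ and $\mathcal E_3$ hold and that some $t\le T$ satisfies all of the following:

- (A8) holds on $[0,t)$;
- $(\hat\delta_j(s))_j$ is $(2M,4V)$-bounded for all $s\le t$;
- $W_t>AK$.

**Proposition B.1.** *Under (2), $\Pr(\mathcal B)\le4NTe^{-\Lambda}$.*

*Proof.* On $\mathcal B$, let $t$ be the smallest such time. The first two conditions pass to earlier times, so $W_s\le AK$ for $s<t$. By (4), $W_t\le3AK$. Lemmas A.1 and A.2 therefore apply up to time $t$ with $U=3AK$.

**Step 1: Choosing the Pairs**

Let $m=\lceil B\Lambda\omega N\rceil$ and $\mu=m/N$. Since $\omega N\ge1$, for small $c$ we have
$$B\Lambda\omega\le\mu\le2B\Lambda\omega\le\tfrac12,\qquad KM_H\mu\lesssim c.\tag{6}$$
Independently of the batches, draw $2m$ distinct indices $j_1,k_1,\dots,j_m,k_m$ uniformly. Let $\chi_{a,s}=|\xi_{j_a,s}-\xi_{k_a,s}|$, and let $m_s$ be the number of these $2m$ indices in $S_s$. For $u\le T$ define two matrices:

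- $\Gamma_u$ has columns $\hat\delta_{j_a}(u)=\sum_{s<u}h\xi_{j_a,s}\Phi(u,s+1)g_{j_a,s}$, for $a\le m$.
- $Q_u$ has a column for each pair $(a,s)$. It equals $h\chi_{a,s}\Phi(u,s+1)g_{j_a,s}$ if $s<u$, and zero otherwise.

Fix batches in $\mathcal B$. Let $v_a$ be the sum of the squared norms of the columns $(a,\cdot)$ of $Q_t$. By $\mathcal E_1$, Lemma A.2, and the identity $hG^2K=\gamma^2V$,
$$v_a\le hG^2\cdot C_1\cdot4\nu\cdot3AK\le v_*:=12C_1A\omega V.$$

Given $j_a\in S_s$, its partner lies outside $S_s$ with probability $(N-b)/(N-1)\ge1/2$. Lemma A.5 then gives $\mathbb Ev_a\ge AV/(100N)$, where the expectation is over the pairs. As $\sum_av_a\le mv_*$,
$$\Pr\Big(\sum_av_a\ge\frac{A\mu V}{200}\Big)\ge\frac{A\mu V}{200\,mv_*}=\frac1{2400C_1N\omega}\ge\frac2N.$$

By (5) and Markov's inequality, $\|\Gamma_u\|_F^2\le8\mu V+4M^2\Lambda\le12\mu V$ for all $u\le t$, except with probability $Te^{-\Lambda}\le1/N$.

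Let $\mathcal B'$ be the event that $\mathcal B$ occurs and
$$\sum_av_a\ge\frac{A\mu V}{200},\qquad \max_{u\le t}\|\Gamma_u\|_F^2\le12\mu V.\tag{7}$$
We have shown that $\Pr(\mathcal B)\le N\Pr(\mathcal B')$.

**Step 2: The Averaged Run**

Now fix the pairs and let the batches be random, with no conditioning on $\mathcal B$. Define $\bar\xi_{i,s}$ by averaging the two indicators within each pair and leaving the other indicators unchanged. Let
$$\bar\theta^{[0]}=\theta^{[0]},\qquad \bar\theta^{[s+1]}=\bar\theta^{[s]}-h\sum_i\bar\xi_{i,s}\bar g_{i,s},\qquad \bar g_{i,s}=\nabla f_{i,s}(\bar\theta^{[s]}).$$
Let $\bar P_s=I-h\sum_i\bar\xi_{i,s}\nabla^2f_{i,s}(\bar\theta^{[s]})$, with products $\bar\Phi$. Define $\bar\Gamma_u$ and $\bar Q_u$ by replacing $\Phi,g$ with $\bar\Phi,\bar g$ in the formulas of Step 1. The factors $\xi_{j_a,s}$ and $\chi_{a,s}$ are kept.

Let $\mathcal G$ be generated by all $\bar\xi_{i,s}$. It determines $\bar\theta$, $\bar\Phi$, $\bar g$, $\chi$, $m_s$, and $\bar Q$. The law of the batches is invariant under swapping any one pair at any one step. We can therefore write
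$$\xi_{j_a,s}-\bar\xi_{j_a,s}=\bar\xi_{k_a,s}-\xi_{k_a,s}=\tfrac12\chi_{a,s}w_{a,s},$$
where, given $\mathcal G$, the $w_{a,s}$ with $\chi_{a,s}=1$ are independent uniform signs.

**Step 3: Three Likely Events**

*1. Visit counts.* By Lemma A.3 and $\nu\le\mu$, except with probability $Te^{-\Lambda}$,
$$\text{the sequence }hm_s\text{ has rate }5\mu.\tag{8}$$

*2. Fluctuations.* Put
$$\zeta_s=-\frac h2\sum_a\chi_{a,s}w_{a,s}(\bar g_{j_a,s}-\bar g_{k_a,s}),\qquad Z_u=\sum_{s<u}\bar\Phi(u,s+1)\zeta_s.$$
Apply the random sign inequality given $\mathcal G$. Except with probability $2Te^{-\Lambda}$,
$$\|Z_u\|^2\le2\Lambda hG^2\sum_{s<u}hm_s\|\bar\Phi(u,s+1)\|_F^2\qquad\text{for all }u\le T.\tag{9}$$

*3. Anti-concentration.* Fix $u$. Let $X_a$ be the squared norm of column $a$ of $\bar\Gamma_u$. Let $\bar v_a(u)$ be the sum of the squared norms of the columns $(a,\cdot)$ of $\bar Q_u$.

Given $\mathcal G$, column $a$ of $\bar\Gamma_u$ is a fixed vector plus $\frac12\sum_sw_{a,s}(\bar Q_u)_{(a,s)}$. So the $X_a$ are conditionally independent, with $\mathbb E[X_a\mid\mathcal G]\ge\bar v_a(u)/4$.

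Multiplying the fixed vector by one more independent sign does not change the law of $X_a$. Any sum with independent signs satisfies
$$\mathbb E\Big\|\sum_iw_ix_i\Big\|^4=\Big(\sum_i\|x_i\|^2\Big)^2+2\sum_{i\ne l}\langle x_i,x_l\rangle^2\le3\Big(\sum_i\|x_i\|^2\Big)^2.$$
Paley–Zygmund now gives $\Pr(X_a\ge\bar v_a(u)/8\mid\mathcal G)\ge1/12$. With $y_a(u)=\min\{\bar v_a(u),v_*\}$, it follows that
$$\mathbb E[e^{-8X_a/v_*}\mid\mathcal G]\le1-\tfrac1{12}\big(1-e^{-y_a(u)/v_*}\big)\le e^{-y_a(u)/(24v_*)}.$$
Multiply over $a$ and apply Markov's inequality. Except with probability $Te^{-\Lambda}$,
$$8\|\bar\Gamma_u\|_F^2\ge\frac1{24}\sum_ay_a(u)-v_*\Lambda\qquad\text{for all }u\le T.\tag{10}$$

For every choice of pairs, (8)–(10) hold except with probability $4Te^{-\Lambda}$. It remains to show that they are incompatible with $\mathcal B'$. Assume from now on that $\mathcal B'$ and (8)–(10) all hold.

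**Step 4: Comparing the Two Runs**

Set $\rho=D\gamma\sqrt{\Lambda\mu V}$ and $\beta_s=\eta L_H\rho+hM_Hm_s$. Lemmas A.1 and A.2, together with (2), (6), and (8), give
$$\vartheta:=\max_{u\le t}\sum_{s<u}\phi_{u,s}\beta_s\lesssim K(L_H\rho+M_H\mu)\lesssim c/\gamma.$$
In particular, $\vartheta\le1/4$ for small $c$.

We use the following perturbation bound. Let $u\le t$, and suppose that matrices satisfy
$$Y_{s+1}=P_sY_s+E_s,\qquad \tilde Y_{s+1}=\tilde P_s\tilde Y_s+E_s,\qquad Y_0=\tilde Y_0=0,$$
with $\|\tilde P_s-P_s\|\le\beta_s$ for $s<u$. Then $\tilde Y_r-Y_r=\sum_{s<r}\Phi(r,s+1)(\tilde P_s-P_s)\tilde Y_s$, so
$$\max_{r\le u}\|\tilde Y_r-Y_r\|_F\le\vartheta\max_{r\le u}\|\tilde Y_r\|_F\le2\vartheta\max_{r\le u}\|Y_r\|_F.\tag{11}$$

We show by induction that $x_u=\theta^{[u]}-\bar\theta^{[u]}$ has norm at most $\rho$ for all $u\le t$. Suppose this holds before time $u$. Since $\sum_i|\xi_{i,s}-\bar\xi_{i,s}|\le m_s$, we get $\|\bar P_s-P_s\|\le\beta_s$ for $s<u$.

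Apply (11) with $\tilde P=\bar P$ and with $E_s=\sqrt{hm_s}\,I$ placed in its own block of $p$ columns. By Lemma A.2 and (8), for $r\le u$,
$$\sum_{s<r}hm_s\|\bar\Phi(r,s+1)\|_F^2\le\tfrac94\cdot15C_1A\mu K.$$
Then (9) gives $\|Z_r\|^2\le68C_1A\gamma^2\Lambda\mu V\le\rho^2/9$.

Subtracting the two SGD updates gives $x_{s+1}=P_s'x_s+\zeta_s$, where
$$P_s'=I-h\sum_{i\in S_s}\int_0^1\nabla^2f_{i,s}(\bar\theta^{[s]}+\lambda x_s)\,d\lambda,\qquad \|P_s'-P_s\|\le\eta L_H\rho\le\beta_s\quad(s<u).$$
Also $Z_{s+1}=\bar P_sZ_s+\zeta_s$. Compare both sequences with $Y_{s+1}=P_sY_s+\zeta_s$ using (11). This gives
$$\|x_u\|\le\tfrac32\max_{r\le u}\|Y_r\|\le3\max_{r\le u}\|Z_r\|\le\rho,$$
which completes the induction. Consequently, for all $s<t$,
$$\|\bar P_s-P_s\|\le\beta_s,\qquad \|\bar g_{i,s}-g_{i,s}\|\le M_H\rho.$$

**Step 5: Comparing the Influence Matrices**

Let $\Gamma'_u$ and $Q'_u$ use the original propagators $\Phi$ and the gradients $\bar g$. For $u\le t$, Lemma A.2 with $\mathcal E_1$ and (8) gives
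$$\begin{aligned}
\|\Gamma'_u-\Gamma_u\|_F^2&\le M_H^2\rho^2\Big(\max_a\sum_{s<u}h\xi_{j_a,s}\phi_{u,s}\Big)\sum_{s<u}hm_s\phi_{u,s}\lesssim M_H^2\rho^2K^2\nu\mu\lesssim c^2\mu V,\\
\|Q'_u-Q_u\|_F^2&\le hM_H^2\rho^2\sum_{s<u}hm_s\phi_{u,s}^2\lesssim(\gamma^2hM_H\Lambda)(KM_H\mu)\,\mu V\lesssim c^2\mu V,\\
\|Q_u\|_F^2&\le hG^2\sum_{s<u}hm_s\phi_{u,s}^2\lesssim\gamma^2\mu V.
\end{aligned}$$
Here we used (6), $\gamma^2\Lambda\nu\le\mu$, and $\gamma^2hM_H\Lambda\le\omega\le c$.

The pairs $(\Gamma',\bar\Gamma)$ and $(Q',\bar Q)$ satisfy the hypotheses of (11). Using (7) and $\vartheta\lesssim c/\gamma$, we obtain
$$\|\bar\Gamma_t-\Gamma_t\|_F+\|\bar Q_t-Q_t\|_F\lesssim c\sqrt{\mu V}.\tag{12}$$

**Step 6: The Contradiction**

Since $v_a\le v_*$, we have $|\sqrt{y_a(t)}-\sqrt{v_a}|\le|\sqrt{\bar v_a(t)}-\sqrt{v_a}|$. Hence
$$\Big(\sum_ay_a(t)\Big)^{1/2}\ge\Big(\sum_av_a\Big)^{1/2}-\|\bar Q_t-Q_t\|_F.$$
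For small $c$, (7) and (12) therefore give
$$\sum_ay_a(t)\ge\frac{A\mu V}{400},\qquad \|\bar\Gamma_t\|_F^2\le16\mu V.$$
By (6) and the choice of $B$, $v_*\Lambda\le A\mu V/19200$. Now (10) implies $128\ge A/19200$, which is false.

Thus $\Pr(\mathcal B')\le4Te^{-\Lambda}$, and Step 1 completes the proof. ∎

### B.2 Proof of Theorem 4.1

**Step 1: The Error Recursion**

Let $e_j(t)=\delta_j(t)-\hat\delta_j(t)$. Subtracting the two SGD updates gives
$$\delta_j(s+1)=\delta_j(s)-h\sum_{i\in S_s}\big[\nabla f_{i,s}(\theta_{-j}^{[s]})-g_{i,s}\big]+h\xi_{j,s}\nabla f_{j,s}(\theta_{-j}^{[s]}).$$
By (A2) and (A7), the right side equals $P_s\delta_j(s)+h\xi_{j,s}g_{j,s}+r_{j,s}$, where
$$\|r_{j,s}\|\le\tfrac12\eta L_H\|\delta_j(s)\|^2+h\xi_{j,s}M_H\|\delta_j(s)\|,\qquad e_j(t)=\sum_{s<t}\Phi(t,s+1)r_{j,s}.\tag{13}$$

**Step 2: Induction over Time**

Work on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3\cap\mathcal B^c$. By Lemma A.4 and Proposition B.1, this event fails with probability at most $(5N+1+p)Te^{-\Lambda}\le\alpha$. Let (A6′) and (A8) hold up to $t_2$.

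We show for each $t\le t_2$ that $W_t\le AK$ and that both families are $(2M,4V)$-bounded at time $t$. This is trivial for $t=0$. Suppose it holds before time $t$. Then $W_t\le3AK$ by (4). Equation (13), Lemmas A.1 and A.2, and $\mathcal E_1$ give
$$\max_j\|e_j(t)\|\lesssim K(L_HM+M_H\nu)M.$$

For the sum of squares, note that $(\sum_j\|\delta_j(s)\|^4)^{1/2}\le4M\sqrt V$ for $s<t$. By Minkowski's inequality, the first term of the residual contributes $\lesssim KL_HM\sqrt V$ to $(\sum_j\|e_j(t)\|^2)^{1/2}$. For the second term, Cauchy–Schwarz and Lemma A.2, with $\mathcal E_1$ and $\mathcal E_2$, give
$$\begin{aligned}
\sum_j\Big(\sum_{s<t}h\xi_{j,s}\phi_{t,s}\|\delta_j(s)\|\Big)^2&\le\Big(\max_j\sum_{s<t}h\xi_{j,s}\phi_{t,s}\Big)\sum_{s<t}\phi_{t,s}\,h\sum_{j\in S_s}\|\delta_j(s)\|^2\\&\lesssim K^2\nu^2V.
\end{aligned}$$
So for a large absolute constant $C\ge2$,
$$\max_j\|e_j(t)\|\le\tfrac12\varepsilon M,\qquad \Big(\sum_j\|e_j(t)\|^2\Big)^{1/2}\le\tfrac12\varepsilon\sqrt V.\tag{14}$$

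Since $M\le\sqrt{\omega V}$ and $\nu\le\omega$, condition (2) gives $\varepsilon\le Cc\le1$ for small $c$. By (A6′) and (14), both families are $(2M,4V)$-bounded at time $t$. As $\mathcal B$ does not occur, $W_t\le AK$. This completes the induction.

**Step 3: Windows**

We have $\mathrm{Err}_j^{[t_1,t_2]}=\|e_j(t_2)-e_j(t_1)\|$. Applying (14) at both endpoints proves (3). ∎

**Remark B.2 (Converse).** Suppose $W_t\le U$ for all $t$, with $U\ge p/M_H$. On $\mathcal E_1$, Lemmas A.1 and A.2 give $\max_j\|\hat\delta_j(t)\|\le2C_1GU\nu$ and $\sum_j\|\hat\delta_j(t)\|\le2GU$. So (A6′) holds with $M=2C_1GU\nu$ and $V=2GUM$. This covers contracting runs, and also runs with periods of expansion that keep $W_t$ bounded.

## C Proofs of the Corollaries

**Corollary 4.2.** Take $V=\max\{NM^2,h\sigma^2p/M_H\}$. Then $V=O(\kappa^2/N)$, $K=O(\kappa^2)$, and $\nu,\omega=O(\Lambda/N)$. The left side of (2) is $O(\kappa^3\Lambda^2/N)$, so (2) holds for small $c'$. Substitute these values into (3). ∎

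**Corollary 4.3.** At each endpoint $t$, Taylor's theorem and (14) give
$$\big|\psi(\theta_{-j}^{[t]})-\psi(\theta^{[t]})-\langle q(t),\hat\delta_j(t)\rangle\big|\le G_\psi\varepsilon M+\tfrac12M_\psi(2M)^2.$$
Add the two endpoint errors. ∎

**Corollary 4.4.** On $\mathcal H$, equation (13) and $\|P_s\|\le1+\eta M_H$ give the deterministic bound
$$\mathrm{Err}_j^{[t_1,t_2]}\le2e^{M_H\eta T}(L_HM^2/M_H+M).$$
The exceptional event of Theorem 4.1 therefore contributes at most $2(L_HM^2/M_H+M)/N\le\varepsilon M$. Its complement contributes at most $\varepsilon M$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 5.1

**Step 1: An Invariant Arc**

Let $a=1/10$, $z_i\in\{-a,a\}$, and $\theta^{[0]}=(0,0)$. Define
$$\tau_z(x)=x-\eta(x-z),\qquad B_z(x)=(x-z)(x+\tau_z(x)),$$
$$\ell(z;x,y)=\int_0^x\big(u-z+2uB_z(u)\big)\,du+B_z(x)(y-x^2)-\tfrac12(y-x^2)^2.$$
Multiply $\ell$ by a fixed smooth, compactly supported cutoff equal to one on the unit disc. Its first three derivatives are then bounded by absolute constants.

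On $y=x^2$ with $|x|\le a$, the gradient is $(x-z,B_z(x))$. Since $x^2-\eta B_z(x)=\tau_z(x)^2$, one step maps $(x,x^2)$ to $(\tau_z(x),\tau_z(x)^2)$. The arc $\{(x,x^2):|x|\le a\}$ is therefore invariant. LOO runs only skip steps, so they also stay on it.

**Step 2: The True Effects Are Small**

The first coordinate $d_t$ of $\delta_j(t)$ satisfies $|d_{t+1}|\le(1-\eta)|d_t|+2a\eta\xi_{j,t}$.

By (5) and a union bound, with probability at least $1-\alpha$ no index is drawn more than $2+\Lambda\le2\Lambda$ times in any interval of at most $N$ steps. In that case,
$$\|\delta_j(t)\|\le\sqrt{1+4a^2}\,\frac{4a\eta\Lambda}{1-e^{-1}}\le\frac\Lambda N.$$

**Step 3: The Estimate Diverges**

Let $\mathbf n(x)=(-2x,1)$, and consider a step from $x$ to $x^+=\tau_z(x)$ with propagator $P$. By invariance of the arc, $P$ maps the tangent $(1,2x)$ to $(1-\eta)(1,2x^+)$. Hence $\mathbf n(x^+)^\top P=\lambda\,\mathbf n(x)^\top$ for a scalar $\lambda$. Comparing second coordinates and using $|B_z'(x)|\le6a$ gives
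$$\lambda=1+\eta+2\eta x^+\big(B_z'(x)+2x\big)\ge1+(1-16a^2)\eta\ge e^{\eta/2}.$$

A visit to $j$ adds $(x-x^+,\,x^2-(x^+)^2)$ to the estimate. The inner product of this vector with $\mathbf n(x^+)$ is $(x-x^+)^2\ge0$, and it equals $a^2\eta^2$ at step zero. For the first sampled point, therefore,
$$\|\hat\delta_j(t)\|\ge\frac{a^2\eta^2e^{\eta(t-1)/2}}{\sqrt{1+4a^2}}\ge\frac{e^{\eta t/2}}{200N^2}.$$
The arc has diameter less than one, so $\|\delta_j(t)\|\le1$ on every run. ∎

### D.2 Proof of Proposition 5.2

**Step 1: Construction**

Let half of the $z_i$ equal $1$ and half equal $-1$, and let $\theta^{[0]}=0$. Put $\ell(z;x)=f(x)+zx$, where $f$ is $x^2/(2k)+x^3/6$ times a fixed smooth, compactly supported cutoff equal to one on $[-1,1]$. We may take $G,M_H,L_H\ge1$ to be absolute constants.

Since $\frac1N\sum_i(f'+z_i)^2=(f')^2+1$, (A8) always holds with $\sigma=1$. Also $\nu,\omega=\Theta(k\Lambda/N)$. The left side of (2) is therefore $O(k^{5/2}\Lambda^{9/2}/N)=o(1)$, and $\varepsilon M=\Theta(k^3\Lambda^4/N^2)$.

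By Kolmogorov's maximal inequality and (5), the following hold together with probability at least $\frac12-\frac1{100}-Ne^{-\Lambda}\ge\frac13$:

- the first sampled point has value $-1$;
- all partial sums of the sampled values have absolute value at most $10\sqrt N$;
- no index is drawn more than $2+\Lambda$ times.

**Step 2: Verifying (A6′)**

On $\mathcal J=[-1/(2k),1/(2k)]$ we have
$$|f'(x)|\le\min\{2|x|/k,\,5/8\},\qquad \frac1{2N}\le\eta f''(x)\le\frac3{2N}.$$
Up to its first exit from $\mathcal J$, the original run and every LOO run satisfy
$$|x_t|\le\frac2N\sum_{s<t}|x_s|+11\eta\sqrt N.$$
Grönwall's inequality gives $|x_t|\le11e^2k/\sqrt N<1/(2k)$ for large $N$. So no run leaves $\mathcal J$.

A step that does not visit $j$ multiplies $\delta_j$ by a number in $[1-3/(2N),1]$. A visit adds $\eta g_{j,s}$, and $|g_{j,s}|\le2$. Thus $|\delta_j(t)|\le2\eta(2+\Lambda)\le M$ for all $j$ and $t$.

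**Step 3: The Error**

Let $j$ be the first sampled point. Then $\delta_j(1)=-\eta$, and every later visit adds a negative number. Hence $-1/k\le\delta_j(s)\le-e^{-2}\eta$ for $1\le s\le N$.

At a step that does not visit $j$, the residual in (13) is $-\eta\delta_j(s)^2/2$. At a visit it is $\eta f''(\theta^{[s]})\delta_j(s)\le-\eta\delta_j(s)^2/2$. All residuals thus have the same sign, and $\Phi(N,s+1)\ge e^{-2}$. Therefore
$$\mathrm{Err}_j^{[0,N]}\ge\tfrac12(N-1)e^{-6}\eta^3\ge\frac{e^{-6}k^3}{4N^2}.\qquad∎$$
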